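# A Projection-Constant Threshold for Push on Regular Matrix-Weighted Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Residual push repairs a Friedkin–Johnsen equilibrium after node values change. For opinions on $p$ topics with positive semidefinite couplings, its variation-sensitive work bound is known under a spectral assumption that has been verified only for diagonal couplings. We determine how far this analysis extends. Let $\beta$ be the weight placed on neighbors, and let $\lambda_p$ be the maximal projection constant of a $p$-dimensional real normed space.

If $\beta\lambda_p<1$, every network has a future-work potential, without the assumption. On regular networks, where the couplings at each node sum to the identity, bounded degree then gives work per unit of variation that is constant on average over nodes and $O(\sqrt n)$ at worst.

If $\beta\lambda_p>1$, some networks have no such potential. Moreover, on one family of regular bounded-degree networks, a single exponentially large update costs recursive push $2^{\Omega(n)}$ per unit of variation. On another, every algorithm that stores its estimate explicitly pays $n^{\Omega(1)}$ per unit, whichever node is updated. For two topics the threshold is $\beta=3/4$, and for three it is the reciprocal of the golden ratio.

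## 1 Introduction

When an input to a graph computation is corrected, one would like the cost of repair to depend on the size of the correction rather than the size of the graph. *Graph Propagation under Node-Value Updates* (Anonymous, 2026) proves such bounds for the Friedkin–Johnsen model (Friedkin & Johnsen, 1990). In its most general setting, node $v$ has an innate opinion $s_v\in\mathbb R^p$, edges carry matrices $W_{vu}\succeq0$, and the equilibrium solves

$$z_v^*=\alpha s_v+\beta S_v^{-1}\sum_uW_{vu}z_u^*,\qquad S_v=\sum_uW_{vu},\qquad \beta=1-\alpha. \tag{1}$$

That analysis pays for each push with a *future-work potential*. The potential is constructed under Assumption 6.2 of that paper: the entrywise absolute value of the transfer matrix has spectral radius below one. We ask when positive semidefiniteness alone supplies such a potential, and whether repair really becomes expensive when it does not.

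**Our Contribution.** Both questions are decided by the maximal projection constant $\lambda_p$.

| Topics $p$ | 1 | 2 | 3 | 7 | 23 |
|---|---|---|---|---|---|
| Critical weight $1/\lambda_p$ | $1$ | $3/4$ | $(\sqrt5-1)/2$ | $2/5$ | $3/14$ |

Fix $p$ and $\beta$, and measure the variation of an update $\Delta$ by $\|\Delta\|/\tau$, where $\tau$ is the residual threshold. The last two rows of the next table concern regular networks with $n$ nodes and bounded degree. The right-hand column asserts the existence of examples.

| | $\beta\lambda_p<1$ | $\beta\lambda_p>1$ |
|---|---|---|
| Future-work potential | exists on every network | may not exist |
| Push work per unit of variation, worst node | $O(\sqrt n)$ | $2^{\Omega(n)}$ |
| Work per unit of variation, average node | $O(1)$ by push | $n^{\Omega(1)}$ for every algorithm with explicit output |

Section 3 gives the obstruction to potentials, Section 4 proves the left-hand column, and Sections 5 and 6 prove the lower bounds. The customary PageRank value $\alpha=0.15$ is on the expensive side already for two topics. We do not determine the work at the critical point itself.

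**Our Techniques.** We split each coupling into rank-one terms. After normalization, the Gram matrix of the terms meeting at a node is an orthogonal projection of rank $p$. The constant $\lambda_p$ measures how large such a matrix can become when its signs are discarded. Charging residual along the rank-one directions, instead of the coordinate axes, gives the upper bound.

For the lower bounds, we place a nearly extremal projection at every node of a graph of large girth. We then build test vectors that solve the homogeneous equilibrium equations on a large ball while decaying away from its center. By duality, they force large movements of the output. In a chain of constant-size copies of this graph, the depth-first order of recursive push multiplies the movement from one copy to the next.

**Additional Related Work.** Local push for PageRank was developed by Andersen et al. (2006). Recent faster local algorithms, such as that of Li et al. (2026), concern scalar propagation. The absolute-value condition is classical in asynchronous relaxation (Chazan & Miranker, 1969). It also appears as walk-summability (Malioutov et al., 2006) and in the residual method of Ozdaglar et al. (2014). Building regular matrix-weighted graphs from tight frames and edge colorings is an idea of Hansen (2020).

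Push is a block Gauss–Seidel method, and the energy identity we use is standard. Güntürk & Thao (2019) show that products of projections drawn from a fixed finite family in finite dimension have finite path length, with a constant depending on the family. All facts about $\lambda_p$ are quoted from earlier work. To our knowledge, its role in graph propagation is new.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $|M|$ for the entrywise absolute value. The stacked vector $e_ux\in\mathbb R^{np}$ has block $x$ at node $u$ and zeros elsewhere. For stacked vectors, put $\|z\|_*=\sum_v\|z_v\|$. Asymptotic constants may depend on $p$ and $\beta\in(0,1)$.

**Friedkin–Johnsen model.** A *network* has symmetric couplings $W_{uv}=W_{vu}\succeq0$ in $\mathbb R^{p\times p}$, with $W_{uu}=0$ and $S_u\succ0$. The degree $k_u$ is the number of nonzero couplings at $u$. Define

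$$\mathcal T_{vu}=\beta S_v^{-1}W_{vu},\qquad \mathcal A=I-\mathcal T,\qquad \mathcal K=\alpha\mathcal A^{-1},\qquad C_\infty=\|\mathcal K\|_\infty .$$

We have $\rho(\mathcal T)\le\beta$ (Anonymous, 2026, Lemma 6.1), so $z^*=\mathcal Ks$.

A network is *$\kappa$-balanced* if $I\preceq S_u\preceq\kappa I$ for all $u$, and *regular* if $S_u=I$ for all $u$. On a regular network $\mathcal T$ is symmetric, so $\|\mathcal T\|\le\beta$, $\mathcal A\succeq\alpha I$ and $\|\mathcal K\|\le1$.

**Dynamic problem.** An update $(u,\Delta)$ adds $\Delta$ to $s_u$. An estimate $q$ has residual $r=s-\mathcal Aq/\alpha$, so that $z^*-q=\mathcal Kr$. Node $u$ is *clean* if $\|r_u\|_\infty\le\tau$. When all nodes are clean, $\|q-z^*\|_\infty\le C_\infty\tau$.

**Algorithm and computational model.** A push at $u$ costs $k_u$ and performs

$$\xi\leftarrow r_u,\qquad q\leftarrow q+\alpha e_u\xi,\qquad r\leftarrow r-\mathcal Ae_u\xi .$$

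We call $\|\xi\|$ its *size*. The procedure Cleanup$(u)$ returns at once if $u$ is clean. Otherwise it pushes $u$ and then calls itself on each neighbor, in adjacency-list order.

MatrixDynamicPush (Anonymous, 2026, Algorithm 3) starts from $q=0$ and $r=s^{(0)}$, and calls Cleanup on every node. It handles an update by adding $\Delta$ to $s_u$ and $r_u$ and calling Cleanup$(u)$.

A *future-work potential* is a sum $\Phi(r)=\sum_u\phi_u(r_u)$, with $\phi_u:\mathbb R^p\to[0,\infty)$ and $\phi_u(0)=0$, such that for every $r$ and $u$ a push at $u$ lowers $\Phi$ by at least $k_u\|r_u\|_\infty$. This is the property provided by Lemma 6.6 of Anonymous (2026) when $\rho(|\mathcal T|)<1$.

**Projection constants.** The constant $\lambda_p$ is the supremum, over real Banach spaces and their $p$-dimensional subspaces, of the least norm of a projection onto the subspace. We use the formula

$$\lambda_p=\sup\Big\{\big\|\,|U^\top U|\,\big\| \;:\; N\ge p,\ U\in\mathbb R^{p\times N},\ UU^\top=I\Big\} \tag{2}$$

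of Chalmers & Lewicki (2009); see Deręgowska & Lewandowska (2023, Theorem 1.1).

Clearly $\lambda_1=1$. The value $\lambda_2=4/3$ was conjectured by Grünbaum (1960) and proved by Chalmers & Lewicki (2010). The values $\lambda_3=(1+\sqrt5)/2$, $\lambda_7=5/2$ and $\lambda_{23}=14/3$ are in Deręgowska & Lewandowska (2023, Theorem 2.4).

## 3 Warmup: networks with no potential

Take three vectors $w_1,w_2,w_3\in\mathbb R^2$ of squared length $2/3$ at angles of $120^\circ$. Give the edges of the $a$th perfect matching of $K_4$ the coupling $w_aw_a^\top$. This network is regular.

Pushing a unit residual along one of the three directions creates residuals of lengths $2\beta/3$, $\beta/3$ and $\beta/3$, again along these directions. The total length is multiplied by $4\beta/3$. A potential that looks at one node at a time cannot anticipate later cancellation, so it cannot be finite once $\beta\ge3/4$.

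**Proposition 3.1.** *If $\beta\lambda_p>1$, or if $p=2$ and $\beta=3/4$, then some regular network has no future-work potential.*

For general $p$, the following frame replaces the three vectors. Both proofs are in Appendix A.

**Lemma 3.2.** *If $\beta\lambda_p>1$, there are nonzero $w_1,\dots,w_\chi\in\mathbb R^p$, positive $\pi_1,\dots,\pi_\chi$, and $\lambda>1/\beta$ such that*

$$\sum_aw_aw_a^\top=I,\qquad \sum_b|\langle w_a,w_b\rangle|\,\pi_b=\lambda\pi_a\quad\text{for all }a .$$

## 4 A potential below the threshold

**Theorem 4.1.** *Suppose $\beta\lambda_p<1$. Every network has a future-work potential in which each $\phi_u$ is a norm. For any order of the adjacency lists, the work of MatrixDynamicPush on updates $(i_t,\Delta_t)$ is at most*

$$\frac1\tau\Big(\sum_u\phi_u(s_u^{(0)})+\sum_t\phi_{i_t}(\Delta_t)\Big).$$

*If the network is $\kappa$-balanced, the charges $H_u=\max_{\|x\|=1}\phi_u(x)$ satisfy*

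$$\Big(\sum_uH_u^2\Big)^{1/2}\le\Big(1+\frac{\beta\sqrt{p\kappa}}{1-\beta\lambda_p}\Big)\Big(\sum_uk_u^2\Big)^{1/2}. \tag{3}$$

For bounded degree and bounded $\kappa$, the average charge is therefore $O(1)$ and the largest is $O(\sqrt n)$. The accuracy guarantee is $C_\infty\tau$, as in the earlier theorem. Together with Proposition 3.1, this shows that all two-topic networks have a potential if and only if $\alpha>1/4$.

**Comparison with the earlier assumption.** The condition $\rho(|\mathcal T|)<1$ can fail for every $\beta$, even when $p=2$. On a four-cycle, alternate the couplings $xx^\top$ and $yy^\top$, where $x=(1,1)^\top$ and $y=(1,1+\beta)^\top$. Across an edge of the first kind, $(\mathcal T_{uv})_{11}=(\mathcal T_{vu})_{11}=1+\beta$. Hence $\rho(|\mathcal T|)>1$.

**Potential.** Write each coupling as a finite sum of terms $ww^\top$. A term on $\{u,v\}$ gives an arc $a$ from $u$ to $v$ and a reverse arc $\bar a$, with $w_a=w_{\bar a}=w$. Let $\mathrm{out}(u)$ be the set of arcs leaving $u$. For $a,b\in\mathrm{out}(u)$, put

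$$\Lambda_{ab}=|w_a^\top S_u^{-1}w_b|,\qquad f_a=k_u\|S_u^{-1}w_a\| .$$

All other entries of $\Lambda$ are zero. Let $J$ be the permutation matrix that reverses arcs, and define

$$g=\sum_{\ell\ge0}(\beta J\Lambda)^\ell\,\beta Jf,\qquad \phi_u(x)=k_u\|x\|+\sum_{a\in\mathrm{out}(u)}g_a\,|\langle w_a,x\rangle| . \tag{4}$$

**Proof overview.** The first lemma makes the series converge, and the second pays for one push. Appendix B proves them and the theorem.

**Lemma 4.2.** *On every network, $\|\Lambda\|\le\lambda_p$.*

**Lemma 4.3.** *If $\beta\lambda_p<1$, then $\phi_u(x)\ge k_u\|x\|+\sum_v\phi_v(\mathcal T_{vu}x)$ for all $u$ and $x$.*

## 5 A lower bound for all algorithms with explicit output

Above the threshold, no algorithm that stores $q$ can match the average bound in (3).

**Theorem 5.1.** *Suppose $\beta\lambda_p>1$. There are $\gamma>0$ and arbitrarily large regular networks of bounded degree with the following property. Choose any node $u$ and unit vector $x$. Starting from $s=0$, apply the update $(u,\tau x)$ a total of $T\ge n$ times. Let $q^{(0)},\dots,q^{(T)}$ be estimates that satisfy either*

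1. *$\|q-z^*\|_\infty\le\tau$ at all times, or*
2. *$\|r\|_\infty\le\tau$ at all times.*

*Then $q_v^{(t)}\ne q_v^{(t-1)}$ for $\Omega(Tn^\gamma)$ pairs $(v,t)$.*

The theorem counts only changes to the output, so preprocessing and advance knowledge of the updates do not help.

**Construction.** Fix the frame of Lemma 3.2 and a number $\theta$ with $1/(\beta\lambda)<\theta<1$. Choose an integer $d\ge2$ large enough, and $\eta\in(0,\sqrt\alpha/4]$ small enough, that

$$\frac{d}{(d-1)\lambda}\left(\frac{1/\beta+5\eta}{1-2\eta}+\frac{\lambda}{d\theta}\right)\le\theta . \tag{5}$$

For each $R\ge1$, there is a $\chi d$-regular graph of girth at least $2R+1$ with at most $4(\chi d)^{2R+1}$ nodes (Erdős & Sachs, 1963). Take a component of its bipartite double cover, and let $m\le8(\chi d)^{2R+1}$ be its number of nodes. A regular bipartite graph splits into perfect matchings, so we can color the edges with each node meeting $d$ edges of each color $a\le\chi$. Give color $a$ the coupling $w_aw_a^\top/d$, and call the resulting regular network $F_R$.

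We also need a layered version $F_{R,L}$, with nodes $(v,j)$ for $v\in F_R$ and $0\le j\le L$. Join $(v,j)$ to $(v,j+1)$ by the coupling $\eta I$. Inside layer $j$, use the couplings of $F_R$ multiplied by the number $\omega_j\in[1-2\eta,1]$ that makes the network regular. In particular, $F_{R,0}=F_R$. Write $\mathcal W^0$ for the block coupling matrix of $F_{R,L}$, and put $\mathcal A^0=I-\beta\mathcal W^0$.

**Proof overview.** Lemma 5.2 says that a node's neighbors can produce any prescribed average using strictly shorter vectors. Applying it outward from a root gives the test vector of Lemma 5.3. Pairing that vector with the equilibrium on $F_R$ proves the theorem. The proofs are in Appendix C.

**Lemma 5.2.** *There is a norm $\nu$ on $\mathbb R^p$ such that, for every $x$:*

1. *$\nu(w_aw_a^\top x)\le\lambda\nu(x)$ for all $a$;*
2. *$x=\sum_aw_aw_a^\top x_a$ for some vectors $x_a$ with $\nu(x_a)\le\nu(x)/\lambda$.*

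**Lemma 5.3.** *There is a constant $C_0$, independent of $R$ and $L$, with the following property. For every node $(u,i)$ of $F_{R,L}$ and unit vector $x$, some $y$ supported on layers $j\ge i$ satisfies $y_{u,i}=x$ and*

$$\|y_{v,j}\|\le C_0\,4^{i-j},\qquad \|(\mathcal A^0y)_{v,j}\|\le C_0\,\theta^R\,4^{i-j}\qquad\text{for all }v\text{ and all }j\ge i .$$

## 6 Exponential work for recursive push

On the networks of Section 5, the equilibrium itself moves a great deal. Push can be far slower even when it does not.

**Theorem 6.1.** *Suppose $\beta\lambda_p>1$. There are arbitrarily large regular networks with bounded degree, $C_\infty=O(1)$, and adjacency lists sorted by node number, on which the following holds. Starting from $s=q=0$, one update with $\|\Delta\|/\tau=2^{\Theta(n)}$ makes MatrixDynamicPush perform at least*

$$2^{\Omega(n)}\cdot\frac{\|\Delta\|}{\tau}=\Big(\frac{\|\Delta\|}{\tau}\Big)^{1+\Omega(1)}$$

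*pushes.*

**Construction.** We keep $R$ constant and let $L$ grow, so $n=m(L+1)=\Theta(L)$. To control the recursion, we add weak edges to $F_{R,L}$. Let $Q$ be the symmetric stochastic matrix that has weight $1/(4m)$ between any two nodes in consecutive layers and spreads the rest of each row evenly over the other nodes of the same layer. Use the couplings

$$\mathcal W=(1-\epsilon)\mathcal W^0+\epsilon\,Q\otimes I_p .$$

This network is regular and has degree below $3m$.

Since $\mathcal A=\mathcal A^0+\beta\epsilon(\mathcal W^0-Q\otimes I_p)$, the vector $y$ of Lemma 5.3 satisfies, for $j\ge i\ge1$,

$$\|(\mathcal Ay)_{v,j}\|\le C_1(\theta^R+\epsilon)\,4^{i-j},\qquad \|(\mathcal Ay)_{u,i-1}+\beta\eta x\|\le C_1\epsilon . \tag{6}$$

The second estimate uses $(\mathcal A^0y)_{u,i-1}=-\beta\eta x$. The constant $C_1$ does not depend on $R$, $L$ or $\epsilon$, because $\mathcal W^0$ has at most $\chi d+2$ nonzero blocks per row and $Q$ is stochastic. Now fix $R$ and $\epsilon\in(0,\eta]$ so that

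$$C_1(\theta^R+\epsilon)\le\beta\eta/16 . \tag{7}$$

Number the nodes layer by layer, beginning with layer $L$ and ending with layer $0$. Apply the update $\Delta=(2^L\tau,0,\dots,0)$ at any node of layer $0$.

**Proof overview.** Let $N_i$ be the number of pushes in layer $i$, and let $M_i$ be their total size. Put $\sigma=\tau\sqrt{np}$, which bounds the Euclidean norm of the residual on any set of clean nodes.

Lemma 6.2 shows that all deeper layers are cleaned after each single push. By Lemma 6.3, the total size then grows with depth until individual pushes become small. By Lemma 6.4, this cannot happen before depth $\Omega(L)$. The proofs are in Appendix D. The constants $C_2$ and $C_3$ do not depend on $L$.

**Lemma 6.2.** *Cleanup terminates with all nodes clean. Whenever a node is pushed, every node with a smaller number is clean.*

**Lemma 6.3.** *For $0\le i\le L$, we have $M_i\le\frac12\sum_{j>i}4^{i-j}M_j+C_2\sigma N_i$.*

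**Lemma 6.4.** *For $0\le i\le L$, we have $N_i\le n\,C_3^{\,i+1}\,2^{L/2}$.*

Unlike the cost in Theorem 5.1, this cost can be avoided by changing the algorithm.

**Proposition 6.5.** *On any regular network and for any $\beta$, start from $s=q=0$. Split each update into $\lceil\|\Delta_t\|_\infty/\tau\rceil$ equal pieces, and run cleanup after each piece. Then the number of pushes is at most $\frac{3C_\infty}{\alpha\tau}\sum_t\|\Delta_t\|_1$.*

## 7 Conclusion

The future-work analysis extends to all positive semidefinite couplings on $p$ topics when $\beta<1/\lambda_p$, and it does not when $\beta>1/\lambda_p$. On regular bounded-degree networks, the same value separates polynomial from exponential push work per unit of variation. It also separates constant from polynomial average cost for explicitly maintaining an estimate with small residual. The work at the critical point remains open.

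## AI use statement

This paper, including its proofs, was written by an AI system. The proofs have not been machine-checked.

## References

R. Andersen, F. Chung, and K. Lang. Local graph partitioning using PageRank vectors. In *FOCS*, 2006.

Anonymous. Graph propagation under node-value updates. Under review at ICLR 2027, 2026.

B. L. Chalmers and G. Lewicki. Three-dimensional subspace of $\ell_\infty^{(5)}$ with maximal projection constant. *J. Funct. Anal.*, 257:553–592, 2009.

B. L. Chalmers and G. Lewicki. A proof of the Grünbaum conjecture. *Studia Math.*, 200:103–129, 2010.

D. Chazan and W. Miranker. Chaotic relaxation. *Linear Algebra Appl.*, 2:199–222, 1969.

B. Deręgowska and B. Lewandowska. A simple proof of the Grünbaum conjecture. *J. Funct. Anal.*, 2023. arXiv:2206.09454.

P. Erdős and H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg*, 12:251–257, 1963.

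N. E. Friedkin and E. C. Johnsen. Social influence and opinions. *J. Math. Sociol.*, 15:193–206, 1990.

B. Grünbaum. Projection constants. *Trans. Amer. Math. Soc.*, 95:451–465, 1960.

C. S. Güntürk and N. T. Thao. Unrestricted iterations of relaxed projections in Hilbert space: Regularity, absolute convergence, and statistics of displacements. arXiv preprint, 2019.

J. Hansen. Expansion in matrix-weighted graphs. arXiv:2009.12008, 2020.

R.-H. Li, Q. Xu, Y. Yang, and J. Zhou. Nearly optimal Personalized PageRank computation. arXiv:2610.06959, 2026.

D. M. Malioutov, J. K. Johnson, and A. S. Willsky. Walk-sums and belief propagation in Gaussian graphical models. *JMLR*, 7:2031–2064, 2006.

A. Ozdaglar, D. Shah, and C. L. Yu. Asynchronous approximation of a single component of the solution to a linear system. arXiv:1411.2647, 2014.

## A Proofs for Section 3

### A.1 Proof of Lemma 3.2

By (2), choose $U$ with $UU^\top=I$ and $\||U^\top U|\|>1/\beta$, and delete its zero columns. Let $w$ be a vector orthogonal to none of the remaining columns, and put

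$$\tilde U=(I+ww^\top)^{-1/2}\,[\,U\ \ w\,].$$

Then $\tilde U\tilde U^\top=I$. If $w$ is short enough, continuity gives $\lambda:=\||\tilde U^\top\tilde U|\|>1/\beta$.

The new column has inner product $\langle x,w\rangle/(1+\|w\|^2)\ne0$ with the image of each old column $x$. Thus $|\tilde U^\top\tilde U|$ is symmetric, nonnegative and irreducible. By Perron–Frobenius, it has a positive eigenvector $\pi$ with eigenvalue $\lambda$. Take the $w_a$ to be the columns of $\tilde U$. ∎

### A.2 Proof of Proposition 3.1

Use the frame of Lemma 3.2. When $p=2$ and $\beta=3/4$, use instead the three vectors of Section 3, with $\lambda=4/3$ and $\pi_a=1$. In both cases $\beta\lambda\ge1$. Properly color the edges of $K_{\chi,\chi}$ with $\chi$ colors, and give color $a$ the coupling $w_aw_a^\top$.

Suppose a potential exists. A push from the residual $e_ux$ gives

$$\phi_u(x)\ge\|x\|_\infty+\sum_v\phi_v(\mathcal T_{vu}x).$$

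Iterate this inequality starting from $x=w_a$. Walks from $u$ correspond to sequences of colors. With $\Pi=(\langle w_a,w_b\rangle)_{a,b}$ and $c=\min_b\|w_b\|_\infty/\pi_b>0$, we obtain

$$\phi_u(w_a)\ge\sum_{\ell\ge0}\beta^\ell\sum_b(|\Pi|^\ell)_{ab}\|w_b\|_\infty\ge c\,\pi_a\sum_{\ell\ge0}(\beta\lambda)^\ell=\infty ,$$

a contradiction. ∎

## B Proofs for Section 4

### B.1 Proof of Lemma 4.2

Let $U$ have columns $S_u^{-1/2}w_a$ for $a\in\mathrm{out}(u)$. Since $\sum_{a\in\mathrm{out}(u)}w_aw_a^\top=S_u$, we have $UU^\top=I$. The matrix $\Lambda$ is block diagonal, and its block at $u$ is $|U^\top U|$. Now apply (2). ∎

### B.2 Proof of Lemma 4.3

By Lemma 4.2, $\|\beta J\Lambda\|<1$. Hence $g$ is finite and nonnegative, and $g=\beta J(f+\Lambda g)$. Each $\phi_u$ is therefore a norm. For an arc $a$ from $u$ to $v$,

$$\phi_v(S_v^{-1}w_a)=f_{\bar a}+(\Lambda g)_{\bar a}=g_a/\beta .$$

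Also $\mathcal T_{vu}x=\beta\sum_{a:u\to v}\langle w_a,x\rangle S_v^{-1}w_a$. The triangle inequality gives

$$\sum_v\phi_v(\mathcal T_{vu}x)\le\sum_{a\in\mathrm{out}(u)}g_a|\langle w_a,x\rangle|=\phi_u(x)-k_u\|x\| . \qquad ∎$$

### B.3 Proof of Theorem 4.1

A push at $u$ removes $\phi_u(\xi)$ from $\Phi$ and adds at most $\sum_v\phi_v(\mathcal T_{vu}\xi)$. By Lemma 4.3, the drop is at least $k_u\|\xi\|\ge k_u\|\xi\|_\infty$. For a push made by the algorithm, this exceeds $k_u\tau$. An update raises $\Phi$ by at most $\phi_{i_t}(\Delta_t)$. Since $\Phi\ge0$, termination and the work bound follow.

Now let the network be $\kappa$-balanced. Then $\sum_{a\in\mathrm{out}(u)}f_a^2=k_u^2\operatorname{tr}S_u^{-1}\le pk_u^2$, so

$$\|g\|\le\frac{\beta\sqrt p}{1-\beta\lambda_p}\Big(\sum_uk_u^2\Big)^{1/2}.$$

For a unit vector $x$, we have $\sum_{a\in\mathrm{out}(u)}\langle w_a,x\rangle^2=x^\top S_ux\le\kappa$. Cauchy–Schwarz gives

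$$H_u\le k_u+\sqrt\kappa\,\Big(\sum_{a\in\mathrm{out}(u)}g_a^2\Big)^{1/2}.$$

Taking the Euclidean norm over $u$ proves (3). ∎

## C Proofs for Section 5

### C.1 Proof of Lemma 5.2

The $w_a$ span $\mathbb R^p$, so the following is a norm:

$$\nu(x)=\min\Big\{\max_a|c_a|/\pi_a \;:\; x=\sum_ac_aw_a\Big\}.$$

Fix an optimal representation of $x$. Lemma 3.2 gives $|\langle w_a,x\rangle|\le\lambda\pi_a\nu(x)$. Since $\nu(w_a)\le1/\pi_a$, part 1 follows.

For part 2, put

$$\zeta_a=\frac1{\lambda\pi_a}\sum_b\operatorname{sgn}(\langle w_a,w_b\rangle)\,\pi_bw_b .$$

Then $\langle w_a,\zeta_a\rangle=1$ and $\nu(\zeta_a)\le1/(\lambda\pi_a)$. The vectors $x_a=c_a\zeta_a$ have the required properties. ∎

### C.2 Proof of Lemma 5.3

Let $h(v)$ be the distance from $u$ to $v$ in $F_R$. By the girth bound, a node with $1\le h(v)\le R$ has a unique parent. A node with $h(v)<R$ is adjacent only to its parent and its children, and it has at least $d-1$ children of each color.

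Set $y_{v,j}=0$ if $j<i$ or $h(v)>R$. Set $y_{u,i}=x$, and $y_{u,j}=0$ for $j>i$. We define the remaining values by increasing distance, in all layers at once, maintaining

$$\nu(y_{v,j})\le\theta^{h(v)}\,4^{i-j}\,\nu(x). \tag{8}$$

Let $h(v)<R$ and $j\ge i$, and write $W$ for the couplings of $F_R$. The equation $(\mathcal A^0y)_{v,j}=0$ reads

$$\sum_{v'\text{ child of }v}W_{vv'}y_{v',j}=\frac{y_{v,j}/\beta-\eta y_{v,j-1}-\eta y_{v,j+1}}{\omega_j}-W_{v,\mathrm{par}(v)}\,y_{\mathrm{par}(v),j},$$

where terms that do not exist are zero. The right side, which we call $x'$, is already defined. By (8) and part 1 of Lemma 5.2,

$$\nu(x')\le\left(\frac{1/\beta+5\eta}{1-2\eta}+\frac\lambda{d\theta}\right)\theta^{h(v)}\,4^{i-j}\,\nu(x).$$

Decompose $x'=\sum_aw_aw_a^\top x'_a$ by part 2. In layer $j$, give $d-1$ children of each color $a$ the value $\frac d{d-1}x'_a$, and give any remaining children zero. The equation now holds, and (5) gives (8) for the children.

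Thus $(\mathcal A^0y)_{v,j}=0$ whenever $h(v)<R$ and $j\ge i$. If $h(v)\ge R$, this block is a sum of at most $\chi d+3$ terms. Each is a matrix of norm at most one applied to a value $y_{v',j'}$ with $h(v')\ge R-1$ and $|j'-j|\le1$. Both estimates now follow from (8) and the equivalence of $\nu$ with the Euclidean norm. ∎

### C.3 Proof of Theorem 5.1

Use $F_R$, so $n=m$, and take $y$ from Lemma 5.3 with $L=0$. Since $\mathcal A$ is symmetric,

$$\alpha=\alpha\langle y,e_ux\rangle=\langle\mathcal Ay,\mathcal Ke_ux\rangle\le C_0\theta^R\,\|\mathcal Ke_ux\|_* .$$

Either guarantee implies $\|q-z^*\|\le\tau\sqrt{np}$, and hence $\|q-z^*\|_*\le n\sqrt p\,\tau$. With $\delta^{(t)}=q^{(t)}-q^{(t-1)}$, it follows that

$$\sum_t\|\delta^{(t)}\|_*\ge T\tau\alpha\theta^{-R}/C_0-2n\sqrt p\,\tau . \tag{9}$$

Suppose $\delta=\delta^{(t)}$ has $Z\ge1$ nonzero blocks. We claim that $\|\delta\|_*\le3\sqrt p\,\tau Z$.

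Under guarantee 1, each block of $z^*$ moves by at most $\tau$, because $\|\mathcal K\|\le1$. Each block of $q$ therefore moves by at most $(1+2\sqrt p)\tau$, which proves the claim.

Under guarantee 2, each block of $\mathcal A\delta=\alpha(\tau e_ux-r^{(t)}+r^{(t-1)})$ has norm at most $3\alpha\sqrt p\,\tau$. The claim then follows from

$$\alpha\|\delta\|_*^2/Z\le\alpha\|\delta\|^2\le\langle\delta,\mathcal A\delta\rangle\le3\alpha\sqrt p\,\tau\,\|\delta\|_* .$$

By (9) and $T\ge n$, the total number of changed blocks is at least

$$T\left(\frac{\alpha\theta^{-R}}{3\sqrt p\,C_0}-1\right).$$

Finally, $n\le8(\chi d)^{2R+1}$ gives $\theta^{-R}=\Omega(n^\gamma)$ with $\gamma=\log(1/\theta)/(2\log(\chi d))$. The girth bound ensures that $n\to\infty$ as $R\to\infty$. ∎

## D Proofs for Section 6

For a set $U$ of nodes in a regular network, define the energy

$$E_U=r_U^\top(\mathcal A_{UU})^{-1}r_U=\max_{z\text{ supported on }U}\big(2\langle r,z\rangle-\langle z,\mathcal Az\rangle\big).$$

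It is monotone in $U$ and satisfies $0\le E_U\le\|r_U\|^2/\alpha$. A push at $u\in U$ subtracts $\mathcal A_{UU}e_u\xi$ from $r_U$. Since $\mathcal A_{uu}=I$ and $\xi=r_u$, it lowers $E_U$ by exactly $\|\xi\|^2$, which exceeds $\tau^2$. We write $E_a$ when $U=\{1,\dots,a\}$.

### D.1 Proof of Lemma 6.2

The energy $E_n$ bounds the number of pushes, so every call terminates.

A call to Cleanup$(a)$ returns with $a$ clean, and with every node clean that was clean when the call began. This follows by induction on the recursion. The push can make only neighbors of $a$ unclean, each neighbor is cleaned by its own call, and the later calls preserve this. In particular, all nodes are clean at the end.

We now show that whenever Cleanup$(a)$ is called, all nodes below $a$ are clean. This holds for the first call. Suppose it holds for a call that pushes $a$ and later calls Cleanup$(b)$ directly. Let $b'<b$.

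- If $b'=a$, it was clean just after the push.
- If $b'$ is a neighbor of $a$, its own call has already returned.
- Otherwise $b'<a$, because $a$ and its neighbors form an interval in the numbering. Then $b'$ was clean, and the push did not affect it.

In each case, the calls completed since then have left $b'$ clean. ∎

An *$a$-run* is the longest stretch of consecutive pushes at nodes $\le a$ that begins at a given moment. It may be empty. By Lemma 6.2, all nodes $\le a$ are clean when it ends.

### D.2 Proof of Lemma 6.3

First let $i<L$. The nodes in layers $j>i$ form a prefix $U=\{1,\dots,a\}$. Consider a push of $\xi$ at $(u,i)$ and the $a$-run that follows it. Let $r$ be the residual before the push, and let $r'$ be the residual after the run. Both are clean on $U$. If $\delta$ is the sum of the stacked vectors pushed during the run, then

$$r'-r=-\mathcal Ae_{(u,i)}\xi-\mathcal A\delta .$$

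Take the vector $y$ of Lemma 5.3 for the node $(u,i+1)$ and $x=\xi/\|\xi\|$. It is supported on $U$ and has $\|y\|_*\le2C_0m$. Pairing it with the last equation gives

$$-\langle(\mathcal Ay)_{u,i},\xi\rangle=\langle\mathcal Ay,\delta\rangle+\langle y,r'-r\rangle .$$

By (6) and (7),

$$\frac{\beta\eta}2\|\xi\|\le\frac{\beta\eta}{16}\sum_{j>i}4^{i+1-j}\sum_v\|\delta_{v,j}\|+4C_0m\sqrt p\,\tau .$$

The runs following different pushes in layer $i$ are disjoint. Summing over these pushes and using $\tau\le\sigma$ proves the lemma for $i<L$.

For $i=L$, we bound the size of each push. Let $X_j$ be the largest size of a push in layer $j$, or zero if there is none. The initial energy gives $X_0\le2^L\tau/\sqrt\alpha$.

Let $U$ now consist of the layers beyond $j$. Every maximal stretch of pushes in $U$ directly follows a push in layer $j$. Indeed, $U$ was clean before the preceding push, and only layer $j$ has edges into $U$. That push adds a vector of norm at most $(\eta+\epsilon)X_j$ to $r_U$, so the stretch begins with $E_U\le(\sigma+2\eta X_j)^2/\alpha$. Since $\eta\le\sqrt\alpha/4$,

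$$X_{j+1}\le X_j/2+\sigma/\sqrt\alpha .$$

Hence $X_L\le3\sigma/\sqrt\alpha$, and $M_L\le3\sigma N_L/\sqrt\alpha$. ∎

### D.3 Proof of Lemma 6.4

Let $a_0$ be the number of nodes in layers beyond $i$, and put $E^*=2\sigma^2/\alpha$. For $0\le j\le n-a_0$ and integers $t\ge0$, consider all $(a_0+j)$-runs in the execution that begin with

$$E_{a_0+j}\le E^*(1-\alpha/2)^{-t}.$$

Let $G(j,t)$ be the largest number of pushes that one of these runs makes at nodes $a_0+1,\dots,a_0+j$. Then $G(0,t)=0$ and $G(j,0)\le E^*/\tau^2=2np/\alpha$.

Let $j,t\ge1$ and $a=a_0+j$. An $a$-run consists of an $(a-1)$-run, possibly followed by a push at $a$ and another $a$-run. The first part contributes at most $G(j-1,t)$, because $E_{a-1}\le E_a$.

Just before the push at $a$, all smaller nodes are clean, so $E_a\le(\sigma^2+\|\xi\|^2)/\alpha$. If $\|\xi\|\le\sigma$, then $E_a\le E^*$. Otherwise $\|\xi\|^2\ge\alpha E_a/2$, and the push multiplies $E_a$ by at most $1-\alpha/2$. In both cases the remaining run contributes at most $G(j,t-1)$. Therefore

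$$G(j,t)+1\le\big(G(j-1,t)+1\big)+\big(G(j,t-1)+1\big),$$

and Pascal's rule gives $G(j,t)+1\le(1+2np/\alpha)\binom{j+t}{j}$.

The whole execution is an $n$-run that begins with $E_n\le4^LE^*$. We may thus take $j=m(i+1)$ and $t=\lceil3L/\alpha\rceil\le4L/\alpha$. With $\mu=2^{-\alpha/8}$, the binomial theorem gives

$$\binom{j+t}{j}\le(1-\mu)^{-j}\mu^{-t}\le(1-\mu)^{-m(i+1)}\,2^{L/2}.$$

Since $N_i\le G(j,t)$, the lemma follows. ∎

### D.4 Proof of Theorem 6.1

If $u$ and $v$ are $h$ layers apart, then $\mathcal K_{vu}=\alpha\sum_{\ell\ge h}(\mathcal T^\ell)_{vu}$ has norm at most $\beta^h$. Hence $C_\infty\le2m\sqrt p/\alpha=O(1)$.

Let $i$ maximize $2^{-i}M_i$, and call the maximum $\Psi$. The first push has size $2^L\tau$, so $\Psi\ge2^L\tau$. Lemma 6.3 gives

$$\Psi\le\frac\Psi2\sum_{j>i}2^{i-j}+C_2\sigma2^{-i}N_i\le\frac\Psi2+C_2\sigma2^{-i}N_i ,$$

and so

$$N_i\ge\frac{2^{L+i}}{2C_2\sqrt{np}} . \tag{10}$$

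Comparing this with Lemma 6.4 yields $C_3^{\,i+1}=\Omega(2^{L/2}/n^{3/2})$. Since $n=\Theta(L)$, this forces $i=\Omega(L)$. As $\|\Delta\|/\tau=2^L$, inequality (10) now gives $N_i\ge2^{\Omega(n)}\|\Delta\|/\tau$. ∎

### D.5 Proof of Proposition 6.5

Each piece $\delta$ has $\|\delta\|_\infty\le\tau$ and arrives when all nodes are clean. Adding it at $u$ raises $E_n$ by

$$\big\langle e_u\delta,\ \mathcal A^{-1}(2r+e_u\delta)\big\rangle\le\frac{3C_\infty\tau}{\alpha}\,\|\delta\|_1 .$$

The energy starts at zero, stays nonnegative, and falls by more than $\tau^2$ at each push. Summing over the pieces proves the bound. ∎
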